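# Newton Directions in Almost Matrix Multiplication Time for Precision Matrix Estimation under Total Positivity

Claude

*Autonomous unpublished manuscript*

## Abstract

A projected Newton method for estimating a $p\times p$ precision matrix under total positivity ($\mathrm{MTP}_2$) must solve a linear system in a principal submatrix of $X^{-1}\otimes X^{-1}$, where $X$ is an M-matrix. The system has up to $p^2$ unknowns, and the usual inexpensive substitutes for its solution deteriorate as $X$ becomes ill-conditioned. We solve it to relative accuracy $\epsilon$ in $O(p^{\omega+\eta}\log(1/\epsilon))$ exact arithmetic operations, where $\omega$ is the matrix multiplication exponent and $\eta>0$ is any constant. The algorithm is deterministic. The bound holds for every positive definite M-matrix and every set of free variables, and it contains no condition number. The solver yields a projected Newton method with local quadratic convergence that does not need strict complementarity. We also show that, for fixed penalties and $n$ observations with a joint density, strict complementarity holds almost surely unless the estimated graph has a subgraph of minimum degree at least $n-1$.

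## 1 Introduction

A Gaussian distribution is multivariate totally positive of order two ($\mathrm{MTP}_2$) when its precision matrix has no positive off-diagonal entry. Likelihood estimation under this constraint needs very few observations [2, 3], and it is a standard way to learn generalized graph Laplacians [4].

The natural second-order algorithm for this problem is the projected Newton method [5]. It freezes some entries at zero and takes a Newton step in the others. If no entry is frozen, the Kronecker structure of the Hessian gives that step in two matrix products. Freezing an arbitrary set of entries destroys the structure. Gaussian elimination then needs up to order $p^6$ operations and $p^4$ memory.

Cai, Cardoso, Palomar and Ying [1] avoid this cost by using a submatrix of the inverse Hessian in place of the inverse of a submatrix. They point out two limitations.

- Their method is generally not superlinearly convergent. They regard a direction that would achieve this as much more expensive, because it cannot exploit the structure of the Hessian.
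- Their local analysis assumes strict complementarity, and they ask for verifiable conditions that guarantee it.

We show that total positivity supplies a second structure, which survives the freezing of any set of entries.

### 1.1 Contributions

1. For every positive definite M-matrix and every free set, we compute the Newton direction to relative accuracy $\epsilon$ in $O(p^{\omega+\eta}\log(1/\epsilon))$ operations and $O(p^{2+\eta})$ memory (Theorem 3.1). Up to $\eta$, these are the exponents of one dense gradient evaluation. The task contains matrix multiplication as a special case.

2. The solver rests on a structural result (Proposition 3.3). After its variables are split into a few weighted copies, every inverse M-matrix is equivalent, up to a polylogarithmic factor, to a hierarchical low-rank matrix. No geometry, sparsity or bound on the entries is assumed.

3. Whenever the estimator exists, the resulting method identifies its support and eventually converges quadratically, with no nondegeneracy assumption (Theorem 4.1). We also give a test on the estimated graph that almost surely certifies strict complementarity, provided the penalties are fixed in advance and the data have a density (Theorem 4.2).

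**Notation.** $\mathcal M^p$ is the set of symmetric positive definite $p\times p$ matrices with nonpositive off-diagonal entries. Their inverses are entrywise nonnegative. We write $\odot$ for the entrywise product, $\|u\|_A^2=u^\top Au$ for vectors, and $\|\Delta\|_X=\|X^{-1/2}\Delta X^{-1/2}\|_{\mathrm F}$ for matrices. We count exact real arithmetic operations, comparisons and square roots. Logarithms are used only to evaluate the objective. It is known that $\omega<2.372$ [6], and a recent preprint gives $\omega\le 9/4$ [7].

## 2 Problem Formulation and Related Work

### 2.1 Problem formulation

Let $Y\in\mathbb R^{p\times n}$ hold $n$ observations, and let $S=YY^\top/n$. Let $\lambda$ be a symmetric nonnegative penalty matrix with zero diagonal, and let $\mathcal E$ be a symmetric set of forbidden off-diagonal pairs. Denote by $\Omega$ the symmetric matrices that vanish on $\mathcal E$ and are nonpositive off the diagonal. With $G=S-\lambda$, the estimator of [1] is

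$$
X^\star=\arg\min_{X\in\Omega,\ X\succ0} f(X),\qquad f(X)=-\log\det X+\operatorname{tr}(GX). \tag{1}
$$

For a set $\mathcal F\subseteq[p]^2$ of free variables, the Newton direction at $X$ is the matrix $P^\star$ supported on $\mathcal F$ that satisfies

$$
[X^{-1}\otimes X^{-1}]_{\mathcal F\mathcal F}\,[P^\star]_{\mathcal F}=[\nabla f(X)]_{\mathcal F}. \tag{2}
$$

The method of [1] instead multiplies the right-hand side by $[X\otimes X]_{\mathcal F\mathcal F}$. This scaling can be arbitrarily poor, even for $p=3$ (Appendix A.8).

### 2.2 Related work

**Newton systems.** Elimination solves (2) in $|\mathcal F|^{\omega+o(1)}$ operations, which can reach $p^{2\omega+o(1)}$. Conjugate gradients need $O(\min\{|\mathcal F|,\ \operatorname{cond}(X)\log(1/\epsilon)\})$ matrix products, so their condition-free bound is $p^{\omega+2+o(1)}$. Second-order methods for (1) and for the graphical lasso rely on iterative inner solvers whose rates depend on conditioning [8, 9]. Faster methods exist when the pattern has a small chordal extension [10, 11].

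Fast solvers for M-matrices [12] and their inverses [13] do not apply to (2), because $X\otimes X$ generally has positive off-diagonal entries. We know of no earlier bound near $p^\omega$ that covers all M-matrices and all patterns.

**Techniques.** Our construction borrows the following ideas.

- Spectral coarse spaces in domain decomposition [14] stabilize a given partition of unity by removing a subspace. We construct the partition so that a small subspace suffices on every weighted graph.
- Hierarchical approximation of inverses is known for finite element matrices, under geometric assumptions and with bounds that depend on the coefficients [15].
- Proposition 3.4 is a form of the fictitious space lemma [16], and Proposition 3.5 uses nested dissection [17].
- We also use expander decompositions [18], Cheeger's inequality [19] and Gremban's double cover [20], together with the IMS localization formula and the positive supersolution criterion for Schrödinger operators [21].
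- The outer iteration combines the identification rule of [22] with inexact Newton steps [23].

**Strict complementarity.** For the graphical lasso, strict dual feasibility is known under incoherence and sample-size conditions [24]. Our test is closer to the rigidity arguments used to bound maximum likelihood thresholds [25].

## 3 Proposed Algorithm

### 3.1 Identifying the free variables

At a feasible iterate $X_k$, let

$$
\Delta_k=\mathcal P_\Omega\big(X_k-\nabla f(X_k)\big)-X_k,\qquad r_k=\|\Delta_k\|_{\mathrm F},
$$

where $\mathcal P_\Omega$ is the Euclidean projection. The free set $\mathcal F_k$ consists of the diagonal and the pairs with $[X_k]_{ij}<-\sqrt{r_k}$. Setting all other entries of $X_k$ to zero gives a matrix $\bar X_k$. It belongs to $\mathcal M^p$, since it maps the positive vector $X_k^{-1}\mathbf 1$ to a positive vector.

### 3.2 Computing the Newton direction

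Our main theorem covers somewhat more than (2). A symmetric matrix is *walk-summable* [26] if replacing each off-diagonal entry $X_{ij}$ by $-|X_{ij}|$ gives a member of $\mathcal M^p$. We also allow a diagonal term, which arises in barrier and proximal methods.

**Theorem 3.1.** *Fix $\eta>0$. Let $X$ belong to $\mathcal M^p$ or, more generally, be walk-summable. Let $\mathcal F\subseteq[p]^2$, let $W$ be a nonnegative diagonal matrix, and put*
$$H=[X^{-1}\otimes X^{-1}]_{\mathcal F\mathcal F}+W.$$

*(a) In $O(p^{\omega+\eta})$ operations one can construct a symmetric operator $Q$, applicable in $O(p^{2+\eta})$ operations, such that*
$$\kappa^{-1}H^{-1}\preceq Q\preceq\kappa H^{-1},\qquad \kappa=(2+\log p)^{O(1)}.$$

*(b) Given a vector $y$ and $0<\epsilon\le1/2$, one can compute $x$ with*
$$\|x-H^{-1}y\|_H\le\epsilon\|H^{-1}y\|_H$$
*in $O(p^{\omega+\eta}\log(1/\epsilon))$ operations and $O(p^{2+\eta})$ memory.*

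*Both algorithms are deterministic, and all constants depend only on $\eta$.*

The proof, in Appendix A.5, combines four propositions. Assume $\eta\le1$ and set

$$
\bar\omega=\omega+\eta/2,\qquad d=\lceil13/\eta\rceil,\qquad b=\lceil p^{1/d}\rceil,\qquad L=\lceil\log_2 2p\rceil .
$$

In the propositions, $p$ is larger than a constant that depends on $\eta$.

The first proposition localizes a diagonally dominant M-matrix to blocks that are about $b$ times smaller. To do so it adds a diagonal matrix, which changes the quadratic form only mildly on a subspace of small codimension.

**Proposition 3.2.** *Let $X\in\mathcal M^m$ satisfy $X\mathbf 1\ge0$, and let $q$ be a positive integer with $m\le\min(p,bq)$. In $b\,m^{\bar\omega}L^{O(1)}$ operations one can compute a diagonal $D\succeq0$, a subspace $\mathcal N$ defined by at most $bL^{O(1)}$ equations, and at most $bL^{O(1)}$ nonzero vectors $\chi_a\in\mathbb R^m$. With $A=X+D$ and $\alpha=L^{O(1)}$, they satisfy:*

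*(a) $\sum_a\chi_a\odot\chi_a=\mathbf 1$, each support has at most $q$ elements, and each index lies in at most $\alpha$ supports;*

*(b) $\|u\|_A^2\le\alpha\|u\|_X^2$ for all $u\in\mathcal N$;*

*(c) $\sum_a\|\chi_a\odot u\|_A^2\le\alpha\|u\|_A^2$ for all $u\in\mathbb R^m$.*

The proof is in Appendix A.1. Applying this proposition recursively leads to two notions.

A *splitting* is a matrix $J$ that has exactly one nonzero entry in each row and satisfies $J^\top J=I$. If the nonzero entry of row $i$ is in column $\pi(i)$, we regard $i$ as a copy of $\pi(i)$. A pair $(J,\tilde\Sigma)$, with $J$ a splitting, is a *$\beta$-lifting* of $\Sigma$ if $\beta\ge1$ and

$$
J\Sigma J^\top\preceq\beta\tilde\Sigma,\qquad J^\top\tilde\Sigma J\preceq\beta\Sigma. \tag{3}
$$

A matrix $\tilde\Sigma$ is *$s$-hierarchical* if its indices are the leaves of a rooted tree and

$$
\tilde\Sigma=\sum_{B}U_BU_B^\top .
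$$

Here all leaves have depth $d$, and each node has at most $s$ children. The sum runs over the nodes $B$, which we identify with their sets of leaves. Each $U_B$ has at most $s$ columns and vanishes outside the rows in $B$. For a leaf, $U_B$ is a single nonzero column, so $\tilde\Sigma\succ0$.

**Proposition 3.3.** *For every $X\in\mathcal M^p$, one can compute in $b\,p^{\bar\omega}L^{O(1)}$ operations a $\beta$-lifting $(J,\tilde\Sigma)$ of $X^{-1}$ in which $\tilde\Sigma$ is $s$-hierarchical, with $\beta=L^{O(1)}$ and $s=bL^{O(1)}$.*

The proof is in Appendix A.2. A splitting never mixes different variables, so one lifting serves every free set.

**Proposition 3.4.** *Let $(J,\tilde\Sigma)$ be a $\beta$-lifting of $X^{-1}$ with $\tilde\Sigma\succ0$. Let $\tilde{\mathcal F}$ and $\tilde W$ be the pullbacks of $\mathcal F$ and $W$ under $\pi\times\pi$. Put*
$$\mathcal J=[J\otimes J]_{\tilde{\mathcal F}\mathcal F},\qquad \tilde H=[\tilde\Sigma\otimes\tilde\Sigma]_{\tilde{\mathcal F}\tilde{\mathcal F}}+\tilde W.$$
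*Then $\beta^{-2}H^{-1}\preceq\mathcal J^\top\tilde H^{-1}\mathcal J\preceq\beta^2H^{-1}$.*

**Proposition 3.5.** *Let $\tilde\Sigma$ be $s$-hierarchical with $s=bL^{O(1)}$. After $b^6p^{\bar\omega}L^{O(1)}$ operations of preprocessing, $\tilde H^{-1}$ can be applied exactly, with at most $b^4p^2L^{O(1)}$ operations and memory.*

These two propositions are proved in Appendices A.3 and A.4.

### 3.3 Computing the step

To secure global convergence, we compare the Newton candidate with a short projected gradient step.

**Algorithm 1.** Start from a feasible $X_0$. For $k=0,1,2,\ldots$:

1. Compute $\Delta_k$ and $r_k$, and stop if $r_k=0$. Otherwise form $\mathcal F_k$ and $\bar X_k$.
2. Solve (2) at $\bar X_k$ on $\mathcal F_k$ with accuracy $1/2$. Let $\nu_k$ be the $\|\cdot\|_{\bar X_k}$-norm of the result.
3. Solve (2) again with accuracy $\epsilon_k=\min(1/2,\nu_k)$, obtaining $P_k$. If $\nu_k=0$, take $\epsilon_k=1/2$. Put $X^{\mathrm N}=\bar X_k-P_k$.
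4. Put $X^{\mathrm G}=X_k+\gamma_k\Delta_k$, where
$$\gamma_k=\min\Big\{1,\ \frac1{2\|\Delta_k\|_{X_k}},\ \frac{r_k^2}{2\|\Delta_k\|_{X_k}^2}\Big\}.$$
5. If $X^{\mathrm N}$ is feasible and $2f(X^{\mathrm N})\le f(X_k)+f(X^{\mathrm G})$, set $X_{k+1}=X^{\mathrm N}$. Otherwise set $X_{k+1}=X^{\mathrm G}$.

Computed directions are symmetrized, which does not increase their error.

### 3.4 Computation and memory costs

Iteration $k$ takes $O(p^{\omega+\eta}\log(1/\epsilon_k))$ operations and $O(p^{2+\eta})$ memory. With classical matrix multiplication, the same proofs give $O(p^{3+\eta}\log(1/\epsilon_k))$ operations. For comparison, the approximate direction of [1] costs $O(p^3)$.

A smaller exponent in Theorem 3.1(b) would speed up matrix multiplication at the same accuracy. To see this, let $\mathcal F=[p]^2$ and $W=0$. Take

$$
X=\begin{pmatrix}I&-M\\-M^\top&I\end{pmatrix},\qquad C=\begin{pmatrix}0&0\\0&N\end{pmatrix},
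$$

where $M\ge0$ and $\|M\|_2\le1/2$, so that $\operatorname{cond}(X)\le3$. The solution for the right-hand side $C$ is $XCX$, whose upper right block is $-MN$. Any real matrix is a multiple of a difference of two such matrices $M$.

## 4 Convergence Analysis

**Theorem 4.1.** *Suppose that (1) has a minimizer. Then Algorithm 1 either stops at $X^\star$ or converges to it. In the latter case there is a $k_0$ such that, for all $k\ge k_0$,*

$$
\mathcal F_k=\operatorname{supp}(X_k)=\operatorname{supp}(X^\star),\qquad
\|X_{k+1}-X^\star\|_{X^\star}\le3\,\|X_k-X^\star\|_{X^\star}^2 .
$$

*From iteration $k_0$, an error of at most $\epsilon\le1/2$ is reached in $O(p^{\omega+\eta}\log(1/\epsilon))$ further operations. The implied constant depends only on $\eta$, whereas $k_0$ depends on the instance and on $X_0$.*

The proof is in Appendix A.6.

Call an off-diagonal pair $(i,j)\notin\mathcal E$ *degenerate* if $X^\star_{ij}=[\nabla f(X^\star)]_{ij}=0$. Strict complementarity, which is Assumption 4.3 in [1], says that no pair is degenerate. Theorem 4.1 does not use it, but the local results of [1] do. Let $\mathcal G^\star$ be the graph of the nonzero off-diagonal entries of $X^\star$.

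**Theorem 4.2.** *(a) Let $\lambda$ and $\mathcal E$ be fixed, and let $Y$ have a density on $\mathbb R^{p\times n}$. Almost surely, if $X^\star$ exists, then each degenerate pair $\{i,j\}$ is an edge of a subgraph of $\mathcal G^\star+\{i,j\}$ with minimum degree at least $n$. In particular, almost surely no pair is degenerate if $n\ge p$, or if $\mathcal G^\star$ has no subgraph of minimum degree at least $n-1$.*

*(b) Let $S$, $\lambda$ and $\mathcal E$ be any data with $S_{ij}\ne\lambda_{ij}$ for all off-diagonal $(i,j)\notin\mathcal E$. If $S$ is replaced by $S+\rho I$, then strict complementarity holds for all but finitely many $\rho>0$.*

The proof is in Appendix A.7. The graph condition in (a) can be checked in linear time: repeatedly delete vertices of degree at most $n-2$, and see whether any remain. It holds for forests when $n\ge3$ and for planar graphs when $n\ge7$, whatever the value of $p$.

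## 5 Conclusions and Discussions

At an M-matrix, restricting the log-determinant Hessian to an arbitrary set of entries does not raise the exponent of solving with it to high accuracy. The same is true at walk-summable matrices, so Theorem 3.1 also applies to covariance selection and graphical lasso iterations at such points.

The results are theoretical, and we report no experiments. The powers of $\log p$ are large, and we have not analyzed rounding errors. We do not bound the time $k_0$ needed to identify the support. Finally, Theorem 4.2 leaves one case open: almost sure strict complementarity when $n<p$, no multiple of $I$ is added, and the estimated graph fails the test.

## Appendix A Proofs

Products of $m\times m$ matrices and inverses of positive definite ones cost $O(m^{\bar\omega})$ operations. For positive definite $A$ and $A'$, we repeatedly use

$$
MAM^\top\preceq\alpha A'\iff M^\top A'^{-1}M\preceq\alpha A^{-1}. \tag{4}
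$$

Both sides say that $\|A'^{-1/2}MA^{1/2}\|_2^2\le\alpha$.

### A.1 Proof of Proposition 3.2

Put $w_{ij}=-X_{ij}$ for $i\ne j$, and $g=X\mathbf 1$. Then

$$
\|u\|_X^2=\sum_{i<j}w_{ij}(u_i-u_j)^2+\sum_ig_iu_i^2. \tag{5}
$$

For a vector-valued function $h$ on $[m]$, let $\Gamma(h)$ be the diagonal matrix with entries

$$
\Gamma(h)_{ii}=\sum_{j\ne i}w_{ij}\|h(i)-h(j)\|^2 .
$$

We shall construct $\chi$ so that $\Gamma(\chi)$ is dominated by $X+D$. The first lemma provides functions of this kind.

**Lemma A.1.** *Let $E\succeq0$ be diagonal, and let $C$ range over disjoint subsets of $[m]$. Put $h_C=(X+E)^{-1}E\mathbf 1_C$ and $h=(h_C)_C$. Then $h_C\ge0$, $\sum_Ch_C\le\mathbf 1$, and $\Gamma(h)\preceq2(X+E)$.*

*Proof.* The matrix $(X+E)^{-1}$ is nonnegative, and $(X+E)\mathbf 1\ge E\mathbf 1$. Hence

$$
(X+E)^{-1}E\ \text{ is nonnegative, with row sums at most }1. \tag{6}
$$

This proves the first two claims.

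Let $\mu_i=g_i+E_{ii}$ and $e(i)=(\mathbf 1_C(i))_C$. The definition of $h$ reads
$$\sum_jw_{ij}(h(i)-h(j))=E_{ii}e(i)-\mu_ih(i).$$
Put $z_i=2-\|h(i)\|^2\in[1,2]$. Then
$$z_i-z_j=\|h(i)-h(j)\|^2-2\langle h(i),h(i)-h(j)\rangle,$$
and therefore

$$
[(X+E)z]_i=\Gamma(h)_{ii}+2\mu_i-2E_{ii}\langle h(i),e(i)\rangle+\mu_i\|h(i)\|^2\ \ge\ \Gamma(h)_{ii}.
$$

Thus $M=X+E-\Gamma(h)/2$ satisfies $Mz\ge0$ and has nonpositive off-diagonal entries. The matrix $\operatorname{diag}(z)M\operatorname{diag}(z)$ is then diagonally dominant with nonnegative diagonal, so $M\succeq0$. ∎

Set $T=4L$.

**Lemma A.2.** *Let $K$ be a symmetric nonnegative matrix indexed by $R\subseteq[m]$. Suppose that its row sums are at most $1$ and its entries are multiples of $p^{-2}$. In $bm^2L^{O(1)}$ operations one can partition $R$ into clusters $C$ such that*

$$
\sum_C\sum_{i\in C,\,j\notin C}K_{ij}\le\frac{|R|}{32T},
$$

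*and, for each cluster,*

$$
\sum_{i<j,\ i,j\in C}K_{ij}(v_i-v_j)^2\ge c\sum_{i\in C}v_i^2\qquad\text{whenever }\sum_{i\in C}v_i=0 .
$$

*Here $c\le1/8$ and $1/c=L^{O(1)}$.*

*Proof.* We use [18, Corollary 2.5]. Its input is a graph with $e$ edges, edge weights and vertex demands in $[1,U]$, and parameters $\zeta\in(0,1]$ and $r\ge1$. In deterministic time $e(eU)^{O(1/r)}\log(eU)$, it partitions the vertices so that:

- the boundary weights of the parts sum to at most $\zeta$ times the total demand;
- each cut within a part has weight at least $\psi$ times the smaller of the demands of its two sides, where $\psi=\zeta/(\log^{O(r^4)}e\cdot\log U)$.

Apply this to each connected component, with weights $p^2K_{ij}$, all demands equal to $p^2$, and $\zeta=1/(32T)$. Choose $r$ to be a constant large enough that $(eU)^{O(1/r)}\le b$.

On each cluster, adding holding probabilities turns $K$ into a symmetric Markov chain of conductance at least $\psi$. By Cheeger's inequality [19], its spectral gap is at least $\psi^2/2$. Take $c=\min(\psi^2/2,1/8)$, with $\psi$ evaluated at $e=p^2$. ∎

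We now construct cutoff functions with values in $[0,1]$. An index is *covered* once some cutoff equals $1$ there. The construction runs in rounds. Steps 1 to 4 describe one round, in which $R$ is the uncovered set and $|R|\ge4bT^2$. Put

$$
\sigma=\frac{|R|}{4bT^2}\ge1 .
$$

**Step 1: a scale for each index.** Add a ground vertex $0$, joined to each $i$ with weight $g_i$, and set $u_0=0$. Then (5) is the energy of a weighted graph, which is connected because $X\succ0$.

Call a vertex set *heavy* if it contains $0$ or more than $\sigma$ points of $R$. For $i\in[m]$, let $\tau_i$ be the largest threshold for which the edges of weight at least $\tau_i$ place $i$ in a heavy component. Then $0<\tau_i<\infty$.

Let $B_i$ be the component of $i$ formed by the edges of weight strictly greater than $\tau_i$. It is not heavy. If $j\in B_i$, then $\tau_j=\tau_i$ and $B_j=B_i$, so these sets partition $[m]$. All of them are found by sorting the edges and merging components.

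Components at different thresholds are nested or disjoint. The minimal heavy ones are therefore disjoint, and at most $|R|/\sigma=4bT^2$ of them differ from $\{0\}$. Choose a vertex $a$ in each of these, and add the equation $u_a=0$ to the definition of $\mathcal N$.

Every $i$ is joined to $0$ or to a chosen vertex by at most $m$ edges, each of weight at least $\tau_i$. By Cauchy–Schwarz,

$$
\tau_iu_i^2\le m\|u\|_X^2\qquad(u\in\mathcal N). \tag{7}
$$

Group the values $\tau_i$, $i\in R$, into consecutively numbered bins $[\theta,2\theta)$, starting each bin at the smallest value not yet grouped. Let $\theta_i$ be the lower end of the bin containing $\tau_i$. Retain the bins in one residue class modulo $T$, chosen to contain the most points. This gives a set $R_0\subseteq R$ with $|R_0|\ge|R|/T$. On $R_0$, any two values $\theta_i$ are equal or differ by a factor of at least $2^T\ge16p^4$.

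**Step 2: doubling the diagonal.** For stages $t=0,\ldots,T-1$, we define decreasing sets $R_t$ and matrices

$$
D_t=2^tm^{-2}\operatorname{diag}\big(\theta_i\mathbf 1_{R_t}(i)\big),\qquad A_t=X+D_t .
$$

Given $R_t$ with $t<T-1$, let

$$
\bar K=[D_t^{1/2}A_t^{-1}D_t^{1/2}]_{R_tR_t}.
$$

Obtain $K$ by rounding the entries of $\bar K$ down to multiples of $p^{-2}$.

By (6), $\bar K_{ij}\le(\theta_i/\theta_j)^{1/2}$. Since $\bar K$ is symmetric, its entries between different bins are at most $1/(4p^2)$, and they are rounded to zero. Within a bin, $\bar K$ agrees with $A_t^{-1}D_t$. Consequently

$$
0\le K_{ij}\le[A_t^{-1}D_t]_{ij},\qquad \ell_i:=1-\sum_jK_{ij}\ge0,\qquad\|\bar K-K\|_2\le1/p. \tag{8}
$$

Partition $R_t$ by Lemma A.2. Call a cluster *large* if it has more than $\sigma$ points, and *small* otherwise. Let $R_{t+1}$ consist of the points that lie in a large cluster or have $\ell_i\ge1/8$.

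Write $v=[D_t^{1/2}u]_{R_t}$. For each large cluster $C$, add the equation $\sum_{i\in C}v_i=0$ to the definition of $\mathcal N$. There are at most $4bT^2$ such clusters. For $u\in\mathcal N$,

$$
v^\top(I-K)v=\sum_{i<j}K_{ij}(v_i-v_j)^2+\sum_i\ell_iv_i^2\ \ge\ c\sum_{i\in R_{t+1}}v_i^2=\frac c2\,\|u\|_{D_{t+1}}^2 .
$$

On the other hand,

$$
v^\top(I-\bar K)v=u^\top(D_t-D_tA_t^{-1}D_t)u=\min_x\big(\|x\|_X^2+\|u-x\|_{D_t}^2\big)\le\|u\|_X^2 .
$$

Together with (8), these give
$$\|u\|_{D_{t+1}}^2\le\frac2c\Big(\|u\|_X^2+\frac1p\|u\|_{D_t}^2\Big).$$
By (7), $\|u\|_{D_0}^2\le\|u\|_X^2$. Since $p\ge4/c$ for large $p$, induction yields

$$
\|u\|_{D_t}^2\le\frac4c\,\|u\|_X^2\qquad(u\in\mathcal N,\ 0\le t<T). \tag{9}
$$

**Step 3: the points that leave.** For a cluster $C$ at stage $t$, put $h_C=A_t^{-1}D_t\mathbf 1_C$.

Let $t<T-1$. A point $i\in R_t\setminus R_{t+1}$ lies in a small cluster $C$, and (8) gives

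$$
h_C(i)\ge\sum_{j\in C}K_{ij}\ge\frac78-\sum_{j\notin C}K_{ij}.
$$

By Lemma A.2, the last sum exceeds $1/8$ for at most $|R_0|/(4T)$ points. All other points leaving at this stage have $h_C(i)\ge3/4$.

At the last stage, $t=T-1$, use the sets $C=B_i\cap R_t$, $i\in R_t$, as clusters. They are small because $B_i$ is not heavy. Moreover,
$$\mathbf 1_{B_i}-h_C=A_t^{-1}X\mathbf 1_{B_i}.$$
The positive entries of $X\mathbf 1_{B_i}$ sum to the weight of the edges leaving $B_i$, including ground edges. This weight is at most $m^2\tau_i\le2m^2\theta_i$. By (6) and symmetry, the entries in row $i$ of $A_t^{-1}$ lie between $0$ and $1/[D_t]_{ii}$. Hence

$$
1-h_C(i)\le\frac{2m^4}{2^{T-1}}\le\frac14 .
$$

Over all stages, all but at most $|R_0|/4$ points of $R_0$ therefore satisfy $h_C(i)\ge3/4$ for a small cluster $C$ that contains them.

**Step 4: cutoffs.** For each small cluster, put

$$
\phi_C=\min\{1,\max\{0,4h_C-2\}\}.
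$$

Within one stage the supports $\{h_C>1/2\}$ are disjoint. Since $m\le bq$, at most $b$ of them have more than $q$ points. Discard those cutoffs. Over all stages, the corresponding clusters contain at most $Tb\sigma\le|R_0|/4$ points. The remaining cutoffs thus cover at least $|R_0|/2\ge|R|/(2T)$ points of $R$.

Within each stage, pack the remaining supports greedily into at most $2b$ groups of total size at most $q$, and add the cutoffs in each group. Call the resulting vector-valued function $\phi^{(t)}$.

Dropping coordinates does not increase $\Gamma$. Neither does adding together nonnegative coordinates with disjoint supports. The map from $h_C$ to $\phi_C$ is $4$-Lipschitz, so Lemma A.1 gives

$$
\Gamma(\phi^{(t)})\preceq32(X+D_t). \tag{10}
$$

**Step 5: assembly.** After $O(TL)$ rounds, the uncovered set $R$ has fewer than $4bT^2$ points. Cover them with $\phi^{*}=(\mathbf 1_{\{i\}})_{i\in R}$. Put $D_*=\operatorname{diag}(X_{ii}\mathbf 1_R(i))$, and add the equations $u_i=0$, $i\in R$, to the definition of $\mathcal N$. For every $u\in\mathbb R^m$,

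$$
u^\top\Gamma(\phi^*)u=\sum_{i\in R}\sum_{j\ne i}w_{ij}(u_i^2+u_j^2)\le3\|u\|_{D_*}^2+4\|u\|_X^2. \tag{11}
$$

Let $D$ be the sum of $D_*$ and the matrices $D_t$ from all rounds. Let $\phi$ be the concatenation of $\phi^*$ and all the $\phi^{(t)}$, with zero coordinates omitted. There are $O(L^3)$ stages in total. This gives the stated numbers of equations and functions, and (9) gives (b).

Every index is covered, so $\|\phi(i)\|\ge1$. Define $\chi(i)=\phi(i)/\|\phi(i)\|$. Each stage contributes at most one support containing a given index, so (a) holds.

The vector $\chi(i)$ is the projection of $\phi(i)$ onto the unit ball, and projections do not increase distances. By (10) and (11),
$$\Gamma(\chi)\preceq\Gamma(\phi)\preceq O(L^3)\,A.$$
Because the $\chi(i)$ are unit vectors,
$$\|u_i\chi(i)-u_j\chi(j)\|^2=(u_i-u_j)^2+u_iu_j\|\chi(i)-\chi(j)\|^2.$$
Substituting this in (5) gives

$$
\sum_a\|\chi_a\odot u\|_A^2\le\|u\|_A^2+\tfrac12u^\top\Gamma(\chi)u,
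$$

which proves (c).

Each stage needs one inversion, one use of Lemma A.2, and $m^2L^{O(1)}$ further operations. The rounding is done by binary search. ∎

### A.2 Proof of Proposition 3.3

Suppose first that $X\mathbf 1\ge0$. We construct the tree recursively. A node at depth $\ell$ receives a diagonally dominant M-matrix of order at most $b^{d-\ell}$. At depth $d$ this matrix is a scalar, and we take $J=1$ and $\tilde\Sigma=X^{-1}$.

At depth $\ell<d$, apply Proposition 3.2 with $q=b^{d-\ell-1}$. By Gram–Schmidt, write $\mathcal N=\ker N^\top$ with $N^\top X^{-1}N=I$, and put $U=X^{-1}N$. For every $y$, property (b) gives

$$
y^\top(X^{-1}-UU^\top)y=\max_{u\in\mathcal N}\big(2y^\top u-\|u\|_X^2\big)\le\max_u\big(2y^\top u-\alpha^{-1}\|u\|_A^2\big)=\alpha\,y^\top A^{-1}y .
$$

Therefore

$$
UU^\top\preceq X^{-1}\preceq UU^\top+\alpha A^{-1},\qquad A^{-1}\preceq X^{-1}. \tag{12}
$$

Let $A_a$ be the principal submatrix of $A$ on the support of $\chi_a$, and let $A_\oplus=\bigoplus_aA_a$. Define $J_0u=(\chi_a\odot u)_a$, with each component restricted to its support. By property (a), $J_0$ is a splitting. Property (c) says that $J_0^\top A_\oplus J_0\preceq\alpha A$.

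Now let each $u_a$ be supported on the support of $\chi_a$. Write the quadratic form of $A$ as in (5). Each term involves at most two indices, and hence at most $2\alpha$ of the vectors $\chi_a\odot u_a$. Cauchy–Schwarz and property (c) give

$$
\Big\|\sum_a\chi_a\odot u_a\Big\|_A^2\le2\alpha\sum_a\|\chi_a\odot u_a\|_A^2\le2\alpha^2\sum_a\|u_a\|_A^2 .
$$

In other words, $J_0AJ_0^\top\preceq2\alpha^2A_\oplus$. By (4),

$$
J_0A^{-1}J_0^\top\preceq\alpha A_\oplus^{-1},\qquad J_0^\top A_\oplus^{-1}J_0\preceq2\alpha^2A^{-1}. \tag{13}
$$

Each $A_a$ is a diagonally dominant M-matrix of order at most $q$, and we pass it to a child. Suppose the children return $\beta'$-liftings, with direct sum $(J_\oplus,\tilde\Sigma_\oplus)$. Set

$$
J=J_\oplus J_0,\qquad\tilde\Sigma=(JU)(JU)^\top+\tilde\Sigma_\oplus .
$$

Then $J$ is a splitting. By (12) and (13),

$$
JX^{-1}J^\top\preceq(JU)(JU)^\top+\alpha^2\beta'\tilde\Sigma_\oplus,\qquad
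J^\top\tilde\Sigma J\preceq UU^\top+2\alpha^2\beta'A^{-1}.
$$

So $(J,\tilde\Sigma)$ is a $3\alpha^2\beta'$-lifting. At the root, $\beta=(3\alpha^2)^d=L^{O(1)}$.

Each node has at most $s=bL^{O(1)}$ children, and its factor $JU$ has at most $s$ columns. Since $b^d\le2^dp$, the total cost is

$$
\sum_{\ell<d}s^\ell\, b\,(b^{d-\ell})^{\bar\omega}L^{O(1)}=b\,p^{\bar\omega}L^{O(1)}.
$$

For a general $X\in\mathcal M^p$, let $V=\operatorname{diag}(X^{-1}\mathbf 1)$. Then $VXV\in\mathcal M^p$ has positive row sums. Let $(J,\tilde\Sigma)$ lift its inverse, and define the diagonal matrix $\tilde V$ by $\tilde V_{ii}=V_{\pi(i)\pi(i)}$. Since $JV=\tilde VJ$, the pair $(J,\tilde V\tilde\Sigma\tilde V)$ lifts $X^{-1}$ with the same $\beta$ and $s$. ∎

### A.3 Proof of Proposition 3.4

Kronecker squaring preserves the order of positive semidefinite matrices. So $(J\otimes J,\tilde\Sigma\otimes\tilde\Sigma)$ is a $\beta^2$-lifting of $X^{-1}\otimes X^{-1}$.

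A nonzero entry of $J\otimes J$ has its row in $\tilde{\mathcal F}$ exactly when its column is in $\mathcal F$. Both inequalities in (3) therefore restrict to the principal submatrices, and $\mathcal J^\top\mathcal J=I$.

Also $\tilde W^{1/2}\mathcal J=\mathcal JW^{1/2}$. This gives $\mathcal J^\top\tilde W\mathcal J=W$ and $\mathcal JW\mathcal J^\top\preceq\tilde W$. Thus

$$
\mathcal JH\mathcal J^\top\preceq\beta^2\tilde H,\qquad\mathcal J^\top\tilde H\mathcal J\preceq\beta^2H .
$$

By (4), the first inequality is the claimed upper bound. The second becomes $\mathcal JH^{-1}\mathcal J^\top\preceq\beta^2\tilde H^{-1}$. Multiplying it by $\mathcal J^\top$ on the left and by $\mathcal J$ on the right gives the lower bound. ∎

### A.4 Proof of Proposition 3.5

Expand

$$
\tilde\Sigma\otimes\tilde\Sigma=\sum_{C,C'}(U_C\otimes U_{C'})(U_C\otimes U_{C'})^\top
$$

and restrict to $\tilde{\mathcal F}$. The terms in which both nodes are leaves, together with $\tilde W$, form a positive diagonal matrix $\Lambda$. Hence $\tilde H=\Lambda+ZZ^\top$, where $Z$ collects the remaining columns. Each row of $Z$ has at most $(d+1)^2s^2$ nonzero entries. By the Woodbury identity,

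$$
\tilde H^{-1}=\Lambda^{-1}-\Lambda^{-1}ZM^{-1}Z^\top\Lambda^{-1},\qquad M=I+Z^\top\Lambda^{-1}Z\succ0 .
$$

There are at most $s^{2d}$ rows in $Z$, so $M$ is formed in $O(s^{2d+4})$ arithmetic operations. It remains to factor $M$.

**Cells and fronts.** A *cell* of depth $\ell$ is a product $B\times B'$ of two nodes of depth $\ell$. There are at most $s^{2\ell}$ such cells.

A column of $Z$ arising from $(C,C')$ is supported in the rectangle $C\times C'$. Let its *level* be the smaller of the depths of $C$ and $C'$, which is at most $d-1$. The rectangle of a column of level $\ell$ lies in a single cell of depth $\ell$.

The *front* of a cell $B\times B'$ of depth $\ell$ is the set of columns of level at most $\ell$ whose rectangles meet the cell. For such a column, $C$ meets $B$ and $C'$ meets $B'$. One of $C,C'$ has depth at most $\ell$, which leaves at most $d+1$ choices for it. The other lies on the path from the root to one of at most $s^{d-\ell}$ leaves. Each pair $(C,C')$ contributes at most $s^2$ columns, so the front has size at most

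$$
2(d+1)^2s^{d-\ell+2}.
$$

**Elimination.** Eliminate the variables of $M$ by levels, from $d-1$ down to $0$. We maintain the following invariant: when level $\ell$ is reached, two remaining variables are coupled only if their rectangles meet a common cell of depth $\ell$.

The invariant holds initially, because coupled columns share a row of $Z$. At level $\ell$, it implies that the level-$\ell$ variables of a cell are coupled only to the front of that cell. In particular, they are not coupled to level-$\ell$ variables of other cells. Eliminating them changes only entries within the front. This preserves the invariant, since the cell lies in a cell of depth $\ell-1$.

Each cell needs one inversion and a constant number of products, all of order at most the size of its front. The factorization therefore costs

$$
\sum_{\ell<d}s^{2\ell}\,O\big(s^{(d-\ell+2)\bar\omega}\big)=O\big(s^{(d+2)\bar\omega}\big).
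$$

Storing the factors, or solving with them, costs

$$
\sum_{\ell<d}s^{2\ell}\,O\big(s^{2(d-\ell+2)}\big)=O(s^{2d+4}).
$$

Index lookups add a logarithmic factor. Since $s^{d+2}\le b^2pL^{O(1)}$ and $\bar\omega\le3$, the claimed bounds follow. ∎

### A.5 Proof of Theorem 3.1

For bounded $p$, invert $H$ directly. Now let $p$ be large and $X\in\mathcal M^p$. Take the lifting from Proposition 3.3 and put
$$Q=\mathcal J^\top\tilde H^{-1}\mathcal J.$$
Our choice of $d$ gives $b^6L^{O(1)}=O(p^{\eta/2})$. Propositions 3.4 and 3.5 then prove (a), with $\kappa=\beta^2$.

For (b), run conjugate gradients from zero with preconditioner $Q$. It reaches relative error $\epsilon$ in the $H$-norm after $O(\kappa\log(1/\epsilon))$ iterations. Each iteration applies $Q$ once and $H$ once. Applying $H$ takes two matrix products with $X^{-1}$.

Finally, let $X$ be walk-summable. Write $X=X_-+X_+$, where $X_+$ contains the positive off-diagonal entries. By assumption $X_--X_+\succ0$. Then $X\succ0$ as well, because $u^\top Xu\ge|u|^\top(X_--X_+)|u|$. Put

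$$
\hat X=\begin{pmatrix}X_-&-X_+\\-X_+&X_-\end{pmatrix},\qquad J_1=\frac1{\sqrt2}\begin{pmatrix}I\\-I\end{pmatrix}.
$$

The matrix $\hat X$ acts as $X_--X_+$ on vectors $(u,u)$ and as $X$ on vectors $(u,-u)$. Hence $\hat X\in\mathcal M^{2p}$, and $(J_1,\hat X^{-1})$ is a $1$-lifting of $X^{-1}$. Compose it with the lifting of $\hat X^{-1}$ from Proposition 3.3, and argue as before. ∎

### A.6 Proof of Theorem 4.1

**Global convergence.** The feasible sublevel set of $X_0$ is a compact convex set of positive definite matrices, because (1) is a closed convex problem with a unique minimizer. On this set $f$ is strongly convex and $\nabla f$ is Lipschitz.

The projection inequality gives $\langle\nabla f(X_k),\Delta_k\rangle\le-r_k^2$. We also have $\gamma_k\le1$ and $\gamma_k\|\Delta_k\|_{X_k}\le1/2$, so $X^{\mathrm G}$ is feasible. Since $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$,

$$
f(X^{\mathrm G})\le f(X_k)-\gamma_kr_k^2+\gamma_k^2\|\Delta_k\|_{X_k}^2\le f(X_k)-\gamma_kr_k^2/2 .
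$$

Whichever candidate is chosen, $f$ decreases by at least $\gamma_kr_k^2/4$. By compactness, $\gamma_k$ is bounded away from zero. Hence $r_k\to0$ unless the algorithm stops.

Adding the projection inequality to the optimality condition at $X^\star$ gives

$$
\big\langle\Delta_k+\nabla f(X_k)-\nabla f(X^\star),\ X^\star-X_k-\Delta_k\big\rangle\ge0 .
$$

With strong convexity and the Lipschitz bound, this implies $\|X_k-X^\star\|_{\mathrm F}\le C\,r_k$, where $C$ depends on the instance and on $X_0$. So the algorithm stops only at $X^\star$, and otherwise converges to it.

**Identification.** Entries of $X_k$ outside $\operatorname{supp}(X^\star)$ have size at most $Cr_k$, which is eventually below $\sqrt{r_k}$. Entries inside the support stay away from zero. Thus $\mathcal F_k=\operatorname{supp}(X^\star)$ for large $k$, and then
$$\|\bar X_k-X^\star\|_{\mathrm F}\le\|X_k-X^\star\|_{\mathrm F}.$$

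**The Newton candidate.** Write $\bar X=\bar X_k$ and

$$
E=\bar X^{-1/2}(\bar X-X^\star)\bar X^{-1/2},\qquad e=\|E\|_{\mathrm F}.
$$

The gradient $\nabla f(X^\star)$ vanishes on $\mathcal F_k$. Therefore $\bar X^{-1/2}P^\star\bar X^{-1/2}$ is the orthogonal projection of

$$
\bar X^{1/2}\big(\nabla f(\bar X)-\nabla f(X^\star)\big)\bar X^{1/2}=E+E^2(I-E)^{-1}
$$

onto the subspace $\{\bar X^{-1/2}P\bar X^{-1/2}:\operatorname{supp}P\subseteq\mathcal F_k\}$. This subspace contains $E$, so

$$
\|P^\star-(\bar X-X^\star)\|_{\bar X}\le\frac{e^2}{1-e}.
$$

The number $\nu_k$ lies between $\frac12\|P^\star\|_{\bar X}$ and $\frac32\|P^\star\|_{\bar X}$. The inexact solve thus adds an error of at most $\frac32\|P^\star\|_{\bar X}^2=(\frac32+o(1))e^2$. Since $\bar X_k\to X^\star$, for large $k$ we obtain

$$
\|X^{\mathrm N}-X^\star\|_{X^\star}\le3\,\|\bar X_k-X^\star\|_{X^\star}^2. \tag{14}
$$

So $X^{\mathrm N}$ is eventually feasible and has the support of $X^\star$. Its objective gap is $O(\|X_k-X^\star\|_{\mathrm F}^4)$. The gap of $X_k$ is at least a constant times $\|X_k-X^\star\|_{\mathrm F}^2$, and $f(X^{\mathrm G})\ge f(X^\star)$. Hence Step 5 eventually always accepts $X^{\mathrm N}$. From the next iteration on, $\bar X_k=X_k$, and (14) is the claimed rate.

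**Cost.** Put $e_k=\|X_k-X^\star\|_{X^\star}$. Increase $k_0$ so that $e_k\le1/6$ and $\epsilon_k\ge e_k/3$ for all $k\ge k_0$. The quantity $\log(1/(3e_k))$ then at least doubles at each iteration. The sum of $\log(1/\epsilon_k)$ over those $k\ge k_0$ with $e_k>\epsilon$ is therefore $O(\log(1/\epsilon))$. Theorem 3.1 completes the proof. ∎

### A.7 Proof of Theorem 4.2

Fix a symmetric set $\mathcal F$ containing the diagonal, and a pair $(i,j)\notin\mathcal F$. There are finitely many such choices.

By [27], the partial matrix $[G]_{\mathcal F}$ has a positive definite completion exactly when some positive definite $X$ supported on $\mathcal F$ satisfies $[X^{-1}]_{\mathcal F}=[G]_{\mathcal F}$. This matrix is unique, and we call it $X_{\mathcal F}(G)$. Its domain is open. It depends semialgebraically on $G$ and, by the implicit function theorem, analytically. Put

$$
\varphi(G)=[X_{\mathcal F}(G)^{-1}]_{ij}-G_{ij}.
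$$

If $X^\star$ has support $\mathcal F$ and $(i,j)$ is degenerate, then $X^\star=X_{\mathcal F}(G)$ and $\varphi(G)=0$.

**(a)** Let $M$ be the gradient of $\varphi$ in the space of symmetric matrices. It is supported on $\mathcal F\cup\{(i,j),(j,i)\}$, and $M_{ij}=-1/2$.

The gradient of $Y\mapsto\varphi(YY^\top/n-\lambda)$ is $2MY/n$. The points where a smooth function vanishes but its gradient does not form a null set. Almost surely, then, degeneracy forces $MY=0$.

Almost surely, any $n$ or fewer rows of $Y$ are linearly independent. Each nonzero row of $M$ must therefore have at least $n+1$ nonzero entries, and so at least $n$ off the diagonal. The graph of $M$ on its nonzero rows is the required subgraph.

No such subgraph exists when $n\ge p$. In general, deleting the edge $\{i,j\}$ from it leaves a subgraph of $\mathcal G^\star$ with minimum degree at least $n-1$.

**(b)** For $\rho>0$ the minimizer exists, since $\operatorname{tr}((G+\rho I)X)\ge\rho\operatorname{tr}X$ on the feasible set.

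The function $\rho\mapsto\varphi(G+\rho I)$ is analytic and semialgebraic on an open interval that is unbounded above. As $\rho\to\infty$,

$$
\rho\,X_{\mathcal F}(G+\rho I)=X_{\mathcal F}(I+G/\rho)=I+O(1/\rho).
$$

The $(i,j)$ entry of this matrix is zero, so the $(i,j)$ entry of its inverse is $O(\rho^{-2})$. It follows that $\varphi(G+\rho I)\to-G_{ij}$, which is nonzero for $(i,j)\notin\mathcal E$. An analytic semialgebraic function on an interval has finitely many zeros unless it vanishes identically. ∎

### A.8 The example in Section 2.1

Let $X$ be the Laplacian of the path $1$–$2$–$3$ plus $tI$, with $t>0$, and let $\mathcal F=\operatorname{supp}X$. Put
$$H=[X^{-1}\otimes X^{-1}]_{\mathcal F\mathcal F},\qquad Q_0=[X\otimes X]_{\mathcal F\mathcal F}.$$

The matrices $e_1e_1^\top$ and $Xe_1e_1^\top X$ are both supported on $\mathcal F$. Hence $1$ is an eigenvalue of $Q_0H$.

Now let $x$ be the vector of entries of $e_1e_1^\top+e_3e_3^\top$ on $\mathcal F$. Then $x^\top Hx\ge[X^{-1}]_{11}^2\ge1/(9t^2)$. By the Schur complement formula, $x^\top Q_0^{-1}x$ is the minimum of $\|\Delta\|_X^2$ over all $\Delta$ with $[\Delta]_{\mathcal F}=x$. Choosing $\Delta=(e_1-e_3)(e_1-e_3)^\top$ bounds this minimum by $4$.

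The ratio of the extreme eigenvalues of $Q_0H$ is therefore at least $1/(36t^2)$, which is unbounded as $t\to0$. ∎
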